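# The best and the worst grids for derivative-free convex minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how accurately a randomized algorithm can minimize a convex 1-Lipschitz function of $n$ variables with $Q$ evaluations on a grid that is fixed in advance. Let $\delta$ be the grid-restrainment error. We assume that a minimizer lies in a given cube of half-side $R\ge n\delta$, and that $Q$ lies between a fixed power of $nR/\delta$ and $e^n$. Put $\lambda=n/\log Q$. On every lattice and every product grid an error of order $\delta\sqrt\lambda$ is attainable. No grid, however non-uniform, improves by more than a constant factor on the cubic grid with as many points in the cube. On the worst grids the optimal error is of order $\delta\lambda$, up to a factor $\log^2 n$. In particular, a slight displacement of the representative points of one partitioning can raise the cost of a given accuracy from polynomial to $\exp(\Omega(\sqrt n/\log^2 n))$. The lower bounds hold even for continuously differentiable functions with compact level sets.

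*MSC:* 90C56; 90C25; 68Q17

*Keywords:* Derivative-free optimization; Successive approximation; Non-uniform grid; Convex minimization; Oracle complexity

## 1. Introduction

Derivative-free methods for the problem

$$\min_{x\in\mathbb R^n} f(x) \tag{1}$$

often evaluate $f$ only on a grid. Lattices underlie the convergence theory of pattern search [22] and its successors [2,8]. Bűrmen and Tuma [7], extending the grid restrainment of [6], showed that convergence does not need a lattice. They split the space into cells, choose a representative point in each, and let a heuristic work on the resulting piecewise-constant approximation $\tilde f$. The cells only have to be bounded in size from above and below, and the representative points are arbitrary.

Their theory treats all such grids alike and gives no bound on the work. This leaves two questions. Can a well-designed non-uniform grid be better than a uniform one? Can a badly designed one be worse? We answer both for convex 1-Lipschitz functions.

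Without a grid, function values suffice to minimize such functions efficiently [17]; see [11] for a recent lower bound. On a grid with restrainment error $\delta$, the best grid point has error at most $\delta$, but it may be hard to find. Larson, Leyffer, Palkar and Wild [12] give an exact method for integer points, with complete enumeration as the worst-case guarantee.

The best polynomial guarantee we know of in the literature comes from treating $\tilde f$ as a convex function with noise of size $\delta$. The method of Belloni, Liang, Narayanan and Rakhlin [4] then attains error $O(n\delta)$. For arbitrary noise on large domains, Risteski and Li [18] showed this to be optimal up to logarithms; see also [15,20]. These lower bounds do not apply to grids, where the values are exact and the points are known.

Suppose that a minimizer lies in $[-R,R]^n$ with $R\ge n\delta$. Suppose also that the budget satisfies $(nR/\delta)^{C_0}\le Q\le e^n$, where $C_0$ is an absolute constant. We prove the following bounds on the optimal error of randomized algorithms (Theorem 11).

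| Grid | Optimal error |
|---|---|
| Every lattice or product grid with restrainment error at most $\delta$ | $O(\delta\sqrt{n/\log Q})$ |
| Every grid with no more points in the cube than the cubic grid of restrainment error $\delta$ | $\Omega(\delta\sqrt{n/\log Q})$ |
| Every grid with restrainment error at most $\delta$ | $O(\delta n/\log Q)$ |
| Some grid with restrainment error at most $\delta$ | $\Omega(\delta n/(\log Q\,\log^2 n))$ |

The third line is essentially known [1,4]. The first two show that the cubic grid is optimal up to a constant among all point sets, at every budget in this range. The last shows that exact values on a bad grid are worth little more than adversarially corrupted values. The two lower bounds are our main contribution.

Section 2 defines the model and proves two general lemmas. Section 3 derives the upper bounds, then the two lower bounds, and combines them. Section 4 lists what remains open.

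**Notation.** Throughout, $n\ge2$ and $\log$ is the natural logarithm. The norm $\|\cdot\|$ is Euclidean, $\mathcal B$ is the closed unit ball, and $\mathcal C_R=[-R,R]^n$. The letter $g$ denotes a standard Gaussian vector in $\mathbb R^n$. A set is *$d$-separated* if its points are at least $d$ apart. The letters $c$ and $C$ denote positive absolute constants whose values may change.

## 2. Background

**Definition 1.** A *grid* is a non-empty set $\mathcal G\subset\mathbb R^n$ that meets every bounded set in finitely many points. Let $\mathcal R(y)$ be a grid point nearest to $y$, with ties broken lexicographically. Put $\tilde f=f\circ\mathcal R$. The *restrainment error* is $\delta(\mathcal G)=\sup_y\|\mathcal R(y)-y\|$. A *product grid* is a Cartesian product of $n$ one-dimensional grids.

Other partitionings with the same representative points give the same information about $f$, and their restrainment error is no smaller.

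**Definition 2.** Let $\mathcal F_R$ be the class of convex 1-Lipschitz functions on $\mathbb R^n$ with a minimizer in $\mathcal C_R$. An algorithm knows $\mathcal G$ and $R$ and may use randomness. It evaluates $f$ exactly at no more than $Q$ adaptively chosen grid points and returns one of them, $\hat x$. The *optimal error* $E(\mathcal G,R,Q)$ is the infimum of all $\varepsilon$ for which some algorithm satisfies

$$\mathbb P\big(f(\hat x)-\min f\le\varepsilon\big)\ge 2/3\qquad\text{for all } f\in\mathcal F_R .$$

We use four standard facts.

**F1** (Gaussian concentration [5]). If $H$ is 1-Lipschitz and $\tau>0$, then $\mathbb P(H(g)\le\mathbb EH(g)-\tau)\le e^{-\tau^2/2}$. In particular, $\mathbb P(g^{\mathrm T}x>\tau\|x\|)\le e^{-\tau^2/2}$.

**F2** (Urysohn's inequality [16]). Every non-empty compact convex set $\mathcal D$ satisfies
$$\mathbb E\max_{p\in\mathcal D}g^{\mathrm T}p\ge(\operatorname{vol}\mathcal D/\operatorname{vol}\mathcal B)^{1/n}\,\mathbb E\|g\|.$$
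Moreover, $\mathbb E\|g\|\ge\sqrt{n/2}$ and $\operatorname{vol}\mathcal B\le(2\pi e/n)^{n/2}$.

**F3** (Isoperimetry [14]). Let $\mu$ have a log-concave density on a convex body of diameter $D$. If measurable sets $\mathcal S_1,\mathcal S_2,\mathcal S_3$ partition the body and $\operatorname{dist}(\mathcal S_1,\mathcal S_2)\ge s$, then $\mu(\mathcal S_3)\ge(2s/D)\min\{\mu(\mathcal S_1),\mu(\mathcal S_2)\}$.

**F4** (Mixing [14]). Let a lazy reversible Markov chain have an atomless stationary law $\mu$. Suppose that the stationary flow out of every measurable set $\mathcal S$ is at least $\Phi\min\{\mu(\mathcal S),1-\mu(\mathcal S)\}$. If the initial law is at most $M\mu$, the law after $k$ steps is within $\sqrt M(1-\Phi^2/2)^k$ of $\mu$ in total variation.

The upper bounds use a Metropolis walk on a function $\tilde\varphi$, with parameters $\Delta$, $t$ and $k$.

**Algorithm 1.** Random walk on an approximation.

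1. Draw $y$ uniformly from $\mathcal C_R$.
2. Repeat $k$ times. With probability $1/2$ do nothing, and otherwise:
   - (a) add to $y$ a uniform vector from the centred cube of side $\Delta/\sqrt n$, and reflect the result in the facets of $\mathcal C_R$ to obtain $y'\in\mathcal C_R$;
   - (b) set $y:=y'$ with probability $\min\{1,\exp(t(\tilde\varphi(y)-\tilde\varphi(y'))/\Delta)\}$.
3. Return $y$.

The next lemma follows the arguments of [1,4,9]. We prove it because we need the dependence on $t$.

**Lemma 3.** *Let $\varphi$ be convex and 1-Lipschitz on $\mathcal C_R$. Let $\tilde\varphi$ be measurable with $|\tilde\varphi-\varphi|\le\Delta$, where $0<\Delta\le R$, and let $1\le t\le n$. With $k=\lceil Ce^{14t}n^5(R/\Delta)^3\rceil$, the output of Algorithm 1 satisfies $\varphi(y)\le\min_{\mathcal C_R}\varphi+12n\Delta/t$ with probability at least $0.9$.*

**Proof.** Assume $\min\varphi=\varphi(y^*)=0$ and put $\beta=t/\Delta$. Let $\mu$ and $\mu_0$ have densities proportional to $e^{-\beta\tilde\varphi}$ and $e^{-\beta\varphi}$ on $\mathcal C_R$. Then $e^{-2t}\mu_0\le\mu\le e^{2t}\mu_0$.

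Convexity gives $\varphi((y+y^*)/2)\le\varphi(y)/2$, so $\int e^{-\beta\varphi/2}\le2^n\int e^{-\beta\varphi}$. By Markov's inequality,

$$\mu(\varphi\ge12n/\beta)\le e^{2t}2^ne^{-6n}\le0.05. \tag{2}$$

The proposal kernel $q_y$ is symmetric, so the chain is reversible with respect to $\mu$. A proposal changes $\tilde\varphi$ by at most $3\Delta$ and is therefore accepted with probability at least $e^{-3t}$. The total variation distance between $q_y$ and $q_{y'}$ is at most $n\|y-y'\|/\Delta$.

Given $\mathcal S$, put
$$\mathcal S_1=\{y\in\mathcal S:q_y(\mathcal S^c)<1/4\},\qquad \mathcal S_2=\{y\in\mathcal S^c:q_y(\mathcal S)<1/4\},$$
and let $\mathcal S_3$ be the rest of the cube. Then $\operatorname{dist}(\mathcal S_1,\mathcal S_2)\ge\Delta/(2n)$. Applying F3 to $\mu_0$ gives

$$\mu(\mathcal S_3)\ge\kappa\min\{\mu(\mathcal S_1),\mu(\mathcal S_2)\},\qquad \kappa=\frac{e^{-4t}\Delta}{2n^{3/2}R}\le1.$$

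Hence $\mu(\mathcal S_3)\ge(\kappa/2)\min\{\mu(\mathcal S),\mu(\mathcal S^c)\}$. The flows out of $\mathcal S$ and $\mathcal S^c$ are equal, and their sum is at least $e^{-3t}\mu(\mathcal S_3)/8$. So F4 applies with $\Phi=e^{-3t}\kappa/32$ and $\log M\le4t\sqrt nR/\Delta$. After $k$ steps the distance from $\mu$ is at most $0.05$, and (2) completes the proof. □

For the lower bounds we assume $Q\ge n$ and put

$$\tau=\sqrt{2\log(100nQ)},\qquad\text{so that}\qquad e^{-\tau^2/2}=\frac1{100nQ},\quad \tau^2\le18\log Q. \tag{3}$$

The next lemma hides a distant minimizer in a random direction, as is done for noisy oracles in [18,20]. Here no value may be corrupted. Instead, fixed values at the grid points must admit supporting planes that descend in that direction.

**Lemma 4.** *Let $0<r\le R$, $x_0\in\mathcal C_{R/2}$ and $\mathcal X=\{x\in\mathcal G:\|x-x_0\|\le2r\}$. Let $a_x\in[0,4r]$, $x\in\mathcal X$, be numbers that do not depend on $g$. Let $\mathcal X_g\subseteq\mathcal X$ satisfy $\mathbb P(x\notin\mathcal X_g)\le1/(20Q)$ for every $x\in\mathcal X$. Suppose that, with probability at least $0.9$, every $x\in\mathcal X_g$ has a vector $p_x$ such that*

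$$\|p_x\|\le1,\qquad g^{\mathrm T}p_x\le-16\tau,\qquad a_x+p_x^{\mathrm T}(x'-x)<a_{x'}\quad\forall x'\in\mathcal X_g\setminus\{x\}. \tag{4}$$

*Then $E(\mathcal G,R,Q)\ge r/9$. This remains true if $\mathcal F_R$ is restricted to continuously differentiable functions with compact level sets.*

**Proof.** Move the origin to $x_0$. Add a common constant from $(0,r)$ to all $a_x$, chosen so that $a_x\ne9(\|x\|-r)$ for every $x\in\mathcal X$. Now $0<a_x<5r$. Define positive numbers that do not depend on $g$:

$$b_x=\begin{cases}\max\{a_x,\ 9(\|x\|-r)\},&x\in\mathcal X,\\ 9(\|x\|-r),&x\in\mathcal G\setminus\mathcal X.\end{cases}$$

Call $g$ *admissible* if the vectors in (4) exist and $\|g\|_\infty\le\tau$. This has probability at least $0.89$. Call a grid point $x$ *regular* if $g^{\mathrm T}x\le\tau\|x\|$ and $x\notin\mathcal X\setminus\mathcal X_g$. Each grid point fails to be regular with probability at most $0.06/Q$.

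For admissible $g$, let $\mathcal L$ consist of the following affine functions of $y$:

- (i) the constant $-r$;
- (ii) $a_x+p_x^{\mathrm T}(y-x)$ for $x\in\mathcal X_g$;
- (iii) $9(u^{\mathrm T}y-r)$ for $\|u\|\le1$ and $g^{\mathrm T}u\le\tau$.

Put $z=rg/(2\tau)$. Since $\|z\|_\infty\le R/2$, this point lies in the original cube. At $z$, the functions (ii) are smaller than $5r+2r-8r=-r$, and the functions (iii) are at most $-9r/2$. Thus the largest member of $\mathcal L$ at $z$ is the constant.

At a regular point $x$, the largest function (iii) has $u=x/\|x\|$ (any $u$ if $x=0$) and value $9(\|x\|-r)$. If $x\in\mathcal X$, the largest function (ii) has value $a_x$ by (4). If $x\notin\mathcal X$, the functions (ii) are smaller than $7r+\|x\|<9(\|x\|-r)$. In both cases the maximum over $\mathcal L$ at $x$ is $b_x$.

We now smooth this maximum without changing these values, as in smooth convex interpolation [21]. For $\eta>0$ let

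$$F(y)=\min_w\Big[\sup_{\ell\in\mathcal L}\big(\ell(w)+\tfrac\eta2\|\nabla\ell\|^2\big)+\tfrac1{2\eta}\|y-w\|^2\Big].$$

As a Moreau envelope, $F$ is convex, 9-Lipschitz and continuously differentiable. Minimizing for each $\ell$ separately gives the first inequality below. Taking $w=y-\eta\nabla\ell_0$, for any $\ell_0\in\mathcal L$, gives the second:

$$\sup_{\ell}\ell(y)\le F(y)\le\sup_{\ell}\big[\ell(y)+\tfrac\eta2\|\nabla\ell-\nabla\ell_0\|^2\big]. \tag{5}$$

Let $y$ be $z$ or a regular point, and let $\ell_0$ be the largest member of $\mathcal L$ at $y$. If $\ell$ and $\ell_0$ are both of type (iii), then $\|y\|>r$ and
$$\ell_0(y)-\ell(y)\ge\tfrac r{18}\|\nabla\ell-\nabla\ell_0\|^2.$$
In all other cases with $\ell\ne\ell_0$, the difference $\ell_0(y)-\ell(y)$ is bounded away from zero uniformly in $y$ and $\ell$. This follows from the strict inequalities above and the local finiteness of $\mathcal G$. So for small $\eta$ the two sides of (5) agree at all these points.

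Consequently $f_g=F/9$ belongs to $\mathcal F_R$, has minimum $-r/9$, and equals $b_x/9$ at every regular point. Its level sets are compact, because the vectors $u$ in (iii) fill a neighbourhood of the origin.

Run any algorithm with the answers $b_x/9$. Its queries do not depend on $g$. With probability at least $0.8$, the vector $g$ is admissible and all queries are regular. The run is then also a run on $f_g$, and its error exceeds $r/9$. Hence, for some fixed admissible $g$, the error on $f_g$ exceeds $r/9$ with probability at least $0.8$. □

The hypotheses hold trivially when $\mathcal X$ is empty. All our lower bounds come from this lemma, so they all hold for continuously differentiable functions with compact level sets.

## 3. The accuracy attainable on a grid

### 3.1. Upper bounds

Lattices and product grids admit an unbiased random restrainment that is dominated, on convex functions, by one fixed noise. The construction is the dithering of quantization theory [23]. Kannan and Vempala [10] used randomized rounding in a related way to sample lattice points.

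**Lemma 5.** *Let $\mathcal G$ be a lattice or a product grid with $\delta(\mathcal G)\le\delta$. There is a symmetric random vector $U$ with $\|U\|\le\delta$, and for every $w$ a random grid point $Y_w$ with $\|Y_w-w\|\le2\delta$, such that every convex $f$ satisfies*

$$f(w)\le\mathbb Ef(Y_w)\le\mathbb Ef(w+2U). \tag{6}$$

**Proof.** For a lattice, let $U$ be uniform on the Voronoi cell of the origin and put $Y_w=\mathcal R(w+U)$. The cell is symmetric and each of its translates is a fundamental domain. Therefore $U'=Y_w-w-U$ is also uniform on the cell. Thus $\mathbb EY_w=w$, which gives the first inequality. The second holds because $Y_w$ is the midpoint of $w+2U$ and $w+2U'$.

For a product grid, let $h_i$ be the supremum of the gaps in coordinate $i$, so that $\sum h_i^2=4\delta(\mathcal G)^2$. Let $U$ be uniform on $\prod[-h_i/2,h_i/2]$. Round each coordinate of $w$ independently and without bias to an endpoint of its gap. This is the one-dimensional lattice construction with a spacing at most $h_i$. Widening a centred uniform noise cannot decrease the mean of a convex function. Applying this one coordinate at a time gives (6). □

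**Theorem 6.** *There is an absolute constant $C_0$ with the following property. Let $\delta(\mathcal G)\le\delta\le R$ and $(nR/\delta)^{C_0}\le Q\le e^n$. Then $E(\mathcal G,R,Q)\le C\delta n/\log Q$. If $\mathcal G$ is a lattice or a product grid, then $E(\mathcal G,R,Q)\le C\delta\sqrt{n/\log Q}$.*

**Proof.** Put $t=(\log Q)/28$. For large $C_0$ we have $1\le t\le n/28$, and $e^{14t}=\sqrt Q$.

For the first claim, apply Lemma 3 with $\varphi=f$, $\tilde\varphi=\tilde f$ and $\Delta=\delta$, and return $\mathcal R(y)$. The error is at most $12n\delta/t+\delta$ with probability at least $0.9$. The number of evaluations is at most $\sqrt Q(nR/\delta)^C\le Q$.

For the second claim, put $m=\lceil n/t\rceil$, so that $28\le m\le n$, and let $\eta=\delta/\sqrt m$. Take independent copies $U_i$ of $U$ and define

$$S_m=2(U_1+\dots+U_m),\qquad f_m(y)=\mathbb Ef(y+S_m),\qquad F(y)=\mathbb Ef(Y_{y+S_m}).$$

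The function $f_m$ is convex and 1-Lipschitz. Since $\mathbb E\|S_m\|\le2\delta\sqrt m$,

$$f\le f_m\le f+2\delta\sqrt m. \tag{7}$$

By (6) we have $f_m\le F\le f_{m+1}$. The vector $S_{m+1}$ is the average of the $m+1$ vectors $(1+1/m)(S_{m+1}-2U_i)$, each distributed as $(1+1/m)S_m$. Convexity therefore gives

$$f_m(y)\le F(y)\le\mathbb Ef\big(y+(1+1/m)S_m\big)\le f_m(y)+2\eta. \tag{8}$$

It remains to estimate $F$. Divide $\mathcal C_R$ into $N=\lceil nR/\delta\rceil^n$ equal cubes, each of half-diagonal at most $\eta$. On the cube with centre $v$, let $\tilde\varphi$ be the average of $\lceil32m^3\log(40N)\rceil$ independent samples of $f(Y_{v+S_m})$. The average is computed when first needed and then stored.

Every sample lies within $4m\delta$ of $f(v)$. By Hoeffding's inequality, with probability at least $0.95$ all $N$ averages are within $\eta$ of their means. In that case (8) gives $|\tilde\varphi-f_m|\le4\eta$ on $\mathcal C_R$.

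Apply Lemma 3 with $\varphi=f_m$ and $\Delta=4\eta\le R$, then evaluate and return $\mathcal R(y)$. By (7), with probability at least $0.85$ the error is at most

$$\frac{48n\delta}{t\sqrt m}+2\delta\sqrt m+\delta\le52\,\delta\sqrt{n/t}.$$

The number of evaluations is again at most $\sqrt Q(nR/\delta)^C\le Q$. □

### 3.2. A lower bound for every grid

A non-uniform grid may contain tight clusters that look suitable for finite differences. The next lemma shows that a convex function can leave the gradient equally uncertain at all points, wherever they lie. It is a special case of the theorem of Aurenhammer, Hoffmann and Aronov [3] on power diagrams, and we recall the short proof.

**Lemma 7.** *For every set $\mathcal X$ of $N\ge1$ points there are numbers $a_x$ such that each of the convex sets*

$$\mathcal D_x=\{p\in\mathcal B:\ a_x+p^{\mathrm T}(x'-x)\le a_{x'}\ \ \forall x'\in\mathcal X\},\qquad x\in\mathcal X,$$

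*has volume $\operatorname{vol}\mathcal B/N$.*

**Proof.** Consider

$$H(a)=\frac1{\operatorname{vol}\mathcal B}\int_{\mathcal B}\max_{x\in\mathcal X}(p^{\mathrm T}x-a_x)\,dp+\frac1N\sum_{x\in\mathcal X}a_x .$$

Adding a constant to all $a_x$ does not change $H$. On the set $\{\min_x a_x=0\}$, the function $H$ tends to infinity with $\|a\|$. So $H$ has a minimizer.

The maximum is attained at $x$ exactly when $p\in\mathcal D_x$, and ties have measure zero. Hence $\partial H/\partial a_x=1/N-\operatorname{vol}\mathcal D_x/\operatorname{vol}\mathcal B$. These derivatives vanish at the minimizer. □

**Theorem 8.** *Let $h,R>0$ and $Q\ge n$. If $\mathcal G$ has at most $(3R/h)^n$ points in $\mathcal C_R$, then*

$$E(\mathcal G,R,Q)\ge c\min\Big\{R,\ \frac{nh}{\sqrt{\log Q}}\Big\}.$$

**Proof.** Let $r=\min\{R/4,\ nh/(612\tau)\}$. A ball of radius $2r$ centred in $\mathcal C_{R/2}$ lies in $\mathcal C_R$. Averaging over the centre, we find such a ball whose set $\mathcal X$ of grid points has size

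$$N\le\Big(\frac{3R}h\Big)^n\frac{(2r)^n\operatorname{vol}\mathcal B}{R^n}\le\Big(\frac{25r}{h\sqrt n}\Big)^n .$$

If $N=0$, Lemma 4 applies at once. Otherwise take the numbers $a_x$ from Lemma 7, normalized by $\min_x a_x=0$. Each $\mathcal D_x$ is non-empty, so $a_x\le4r$. By F2,

$$\mathbb E\max_{p\in\mathcal D_x}(-g^{\mathrm T}p)\ge N^{-1/n}\sqrt{n/2}\ge\frac{nh}{36r}\ge17\tau .$$

Let $\mathcal X_g$ consist of the points for which this maximum exceeds $16\tau$. The maximum is a 1-Lipschitz function of $g$, so F1 gives $\mathbb P(x\notin\mathcal X_g)\le e^{-\tau^2/2}\le1/(20Q)$.

For $x\in\mathcal X_g$, choose $p_x$ in the interior of $\mathcal D_x$ with $g^{\mathrm T}p_x\le-16\tau$. Then (4) holds. Lemma 4 and (3) give the result. □

### 3.3. Displaced representative points

To construct a bad grid we superimpose Voronoi diagrams at about $\log_2 n$ scales and move every grid point away from all their walls. Two points that are separated at some scale then have a convexity gap proportional to that scale. At the next scale they share a cell, which limits their distance in a random direction.

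Fix $d>0$ and $0<\theta\le1/4$. Put $J=\lceil\log_2n\rceil$ and $\sigma_j=2^jd$ for $j\ge0$. For $j=1,\dots,J$, let $\mathcal N_j$ be a maximal $\sigma_j$-separated subset of $\mathbb R^n$. By maximality, every point is within $\sigma_j$ of $\mathcal N_j$.

The next lemma clears the walls at all scales at once. It uses a touching paraboloid, as in the regularization of Lasry and Lions [13].

**Lemma 9.** *For every $y$ there is a point $x$ with $\|x-y\|\le\theta d$ whose nearest points $v_j(x)\in\mathcal N_j$ satisfy*

$$\|x-v\|^2-\|x-v_j(x)\|^2\ge\frac{\theta d\sigma_j}{2J}\qquad\forall v\in\mathcal N_j\setminus\{v_j(x)\},\quad j=1,\dots,J. \tag{9}$$

**Proof.** Put $b=\theta d/J$. Let $x$ be a global minimizer of the continuous coercive function

$$W(u)=\frac{\|u-y\|^2}{b}+\sum_{j=1}^J\frac{\operatorname{dist}(u,\mathcal N_j)^2}{\sigma_j},$$

and let $v_j\in\mathcal N_j$ be nearest to $x$. Replacing each distance by $\|u-v_j\|$ gives a quadratic $q\ge W$ with $q(x)=W(x)$. So $x$ minimizes $q$, and therefore
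$$x-y=b\sum_j\frac{v_j-x}{\sigma_j}.$$
This gives $\|x-y\|\le bJ=\theta d$. Moreover,

$$q(x+e)=W(x)+A\|e\|^2,\qquad A=\frac1b+\sum_j\frac1{\sigma_j}\le\frac{2J}{\theta d}.$$

Now replace one $v_j$ in $q$ by another point $v\in\mathcal N_j$, and let $\Gamma$ be the left side of (9). The new quadratic still dominates $W$, so it is everywhere at least $W(x)$. This means

$$\frac\Gamma{\sigma_j}+\frac{2e^{\mathrm T}(v_j-v)}{\sigma_j}+A\|e\|^2\ge0\qquad\forall e\in\mathbb R^n .$$

Minimizing over $e$ gives $\Gamma\ge\|v-v_j\|^2/(A\sigma_j)\ge\sigma_j/A$, which implies (9). □

**Theorem 10.** *Let $0<\theta\le1/4$. The points of any $d$-separated grid can be moved, each by at most $\theta d$, so that the resulting grid $\mathcal G$ satisfies*

$$E(\mathcal G,R,Q)\ge c\min\Big\{R,\ \frac{\theta nd}{\log Q\,\log^2n}\Big\}\qquad\text{for all }R>0\text{ and }Q\ge n .$$

**Proof.** Move every point as in Lemma 9. The resulting grid is $d/2$-separated and does not depend on $R$ or $Q$. Put

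$$r=\min\Big\{R,\ \frac{\theta nd}{14000\,\tau^2J^2}\Big\}. \tag{10}$$

By (3) it suffices to show that $E(\mathcal G,R,Q)\ge cr$.

Suppose first that $r<d$. If no grid point is within $r/4$ of the origin, let $x_0=0$. Otherwise let $x_0$ be at distance $r/4$ from such a grid point. In both cases $x_0\in\mathcal C_{R/2}$ and $\operatorname{dist}(x_0,\mathcal G)\ge r/4$. Lemma 4 applies with $r/9$ in place of $r$ and an empty $\mathcal X$.

Now suppose that $r\ge d$. Then (10) gives $n\ge56000\tau^2$. Let $x_0=0$ and $\mathcal X=\{x\in\mathcal G:\|x\|\le2r\}$, which we may assume to be non-empty. Let $k\ge0$ be the largest index with $\sigma_k\le r$. Since $r\le nd$, we have $k\le J$.

For $x\in\mathcal X$, keep $v_1(x),\dots,v_k(x)$ from Lemma 9. For the rest of this proof set $v_0(x)=x$ and $v_{k+1}(x)=0$. Then

$$\|x-v_{j+1}(x)\|\le4\sigma_j,\qquad j=0,\dots,k. \tag{11}$$

*The values.* Define the convex functions
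$$\psi_0(y)=\tfrac12\|y\|^2,\qquad \psi_j(y)=\max_{v\in\mathcal N_j}\big(v^{\mathrm T}y-\tfrac12\|v\|^2\big),\quad j=1,\dots,k.$$
For $0\le j\le k$, the vector $v_j(x)$ is a subgradient of $\psi_j$ at $x$, and its norm is at most $3r$. Put

$$\psi=\frac1{12rJ}\sum_{j=0}^k\psi_j,\qquad s_x=\frac1{12rJ}\sum_{j=0}^kv_j(x),\qquad a_x=\psi(x)-\min_{\mathcal X}\psi .$$

Then $s_x$ is a subgradient of $\psi$ at $x$ with $\|s_x\|\le1/2$. Consequently $0\le a_x\le2r$.

Take distinct $x,x'\in\mathcal X$, and let $i\le k$ be the largest index with $v_i(x)\ne v_i(x')$. If $i\ge1$, then (9) at $x'$ gives

$$\psi_i(x')-\psi_i(x)-v_i(x)^{\mathrm T}(x'-x)=\tfrac12\big(\|x'-v_i(x)\|^2-\|x'-v_i(x')\|^2\big)\ge\frac{\theta d\sigma_i}{4J}.$$

If $i=0$, the left side equals $\|x'-x\|^2/2\ge d^2/8$, so the same lower bound holds. The corresponding terms at the other scales are non-negative. Therefore

$$a_{x'}-a_x-s_x^{\mathrm T}(x'-x)\ge\frac{\theta d\sigma_i}{48rJ^2}. \tag{12}$$

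*The slopes.* Let $\mathcal X_g$ consist of the points $x\in\mathcal X$ with

$$g^{\mathrm T}s_x\le\tau\qquad\text{and}\qquad|g^{\mathrm T}(x-v_{j+1}(x))|\le4\tau\sigma_j,\quad j=0,\dots,k .$$

By (11) and F1, $\mathbb P(x\notin\mathcal X_g)\le(2J+3)e^{-\tau^2/2}\le1/(20Q)$. Put

$$p_x=s_x-\frac{34\tau}{n}\,g .$$

By Chebyshev's inequality, $n/2\le\|g\|^2\le3n/2$ with probability at least $1-8/n\ge0.9$. On this event, every $x\in\mathcal X_g$ satisfies
$$\|p_x\|\le\tfrac12+42\tau/\sqrt n\le1,\qquad g^{\mathrm T}p_x\le\tau-17\tau=-16\tau.$$

Finally, take distinct $x,x'\in\mathcal X_g$, with $i$ as above. Since $v_{i+1}(x)=v_{i+1}(x')$, we have $|g^{\mathrm T}(x'-x)|\le8\tau\sigma_i$. By (12) and (10),

$$a_{x'}-a_x-p_x^{\mathrm T}(x'-x)\ge\sigma_i\Big(\frac{\theta d}{48rJ^2}-\frac{272\,\tau^2}{n}\Big)>0 .$$

So (4) holds, and Lemma 4 gives $E(\mathcal G,R,Q)\ge r/9$. □

### 3.4. The best and the worst grids

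We can now state the main result. The cubic grid $h\mathbb Z^n$ with $h=2\delta/\sqrt n$ has restrainment error $\delta$.

**Theorem 11.** *Let $R\ge n\delta>0$ and $(nR/\delta)^{C_0}\le Q\le e^n$. Put $\lambda=n/\log Q$ and $h=2\delta/\sqrt n$.*

*(a) With the infimum taken over all grids that have no more points in $\mathcal C_R$ than $h\mathbb Z^n$,*

$$c\,\delta\sqrt\lambda\ \le\ \inf_{\mathcal G}E(\mathcal G,R,Q)\ \le\ E(h\mathbb Z^n,R,Q)\ \le\ C\delta\sqrt\lambda .$$

*(b) With the supremum taken over all grids of restrainment error at most $\delta$,*

$$\frac{c\,\delta\lambda}{\log^2n}\ \le\ \sup_{\mathcal G}E(\mathcal G,R,Q)\ \le\ C\delta\lambda .$$

*The lower bound in (b) holds for one $2\delta/5$-separated grid that does not depend on $R$ or $Q$.*

**Proof.** The cubic grid has at most $(2R/h+1)^n\le(3R/h)^n$ points in $\mathcal C_R$. So (a) follows from Theorems 6 and 8.

The upper bound in (b) is contained in Theorem 6. For the lower bound, apply Theorem 10 with $\theta=1/4$ to a maximal $d$-separated set, where $d=4\delta/5$. The displaced grid is $d/2$-separated, and its restrainment error is at most $d+d/4=\delta$. □

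The Voronoi cells of the bad grid contain open balls of radius $\delta/5$ and lie in closed balls of radius $\delta$. They therefore satisfy the size assumption of [7]. In fact, both kinds of behaviour occur for a single partitioning into congruent cells.

**Corollary 12.** *Fix $0<\theta\le1/4$, let $n$ be sufficiently large, and put $R=2n$. There is a lattice of minimum distance $1$ whose Voronoi partitioning has the following properties for the class $\mathcal F_R$.*

*(a) With the cell centres as representative points, $n^C$ evaluations suffice for error $\sqrt n$.*

*(b) With suitable representative points within distance $\theta$ of the centres, error $\sqrt n$ requires at least $\exp(c\theta\sqrt n/\log^2n)$ evaluations.*

**Proof.** Rogers [19] proved that in every dimension some lattice has covering radius at most $3/2$ times its minimum distance. Scale it to minimum distance $1$. Theorem 6 with $\delta=3/2$ and $Q=\lceil n^{3C_0}\rceil$ gives (a).

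Now displace the points as in Theorem 10. They stay in their cells because $\theta<1/2$. If error $\sqrt n$ is attainable with $Q$ evaluations, that theorem gives $\log\max\{Q,n\}\ge c\theta\sqrt n/\log^2n$. For large $n$ this proves (b). □

## 4. Conclusion

Grids that are equivalent for the convergence theory of successive approximation can differ greatly in cost. For convex Lipschitz functions, and for the domains and budgets of Theorem 11, the cubic grid is optimal up to a constant among all grids with as many points. Non-uniform product grids attain the same bound in terms of their restrainment error. Other non-uniform grids can be almost as harmful as adversarial noise of the same size.

The results have three limitations. The grid is fixed in advance, so the lower bounds do not cover methods that choose new grids from the observed values. The hard functions are continuously differentiable, but their curvature has no uniform bound. The upper bounds need a budget that is polynomial in $R/\delta$, not in its logarithm. We also do not know whether the factor $\log^2n$ in Theorem 11(b) can be removed.
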